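# A cubic barrier for the out-in degree Laplacian, and diameter-time averaging over general strongly connected digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The out-in degree Laplacian uses two communication rounds per iteration to make a digraph behave as if it were balanced. This paper studies how fast that idea can be made. First, on the directed ring with $n$ agents, the best spectral gap over all step-sizes and all positive weights in the two factors is shown to be $n^{-3+o(1)}$. The optimally tuned method is therefore slower there than ordinary one-round consensus. Second, every fixed strongly connected digraph of diameter $D$ is shown to admit a single fifteen-round matrix whose iteration gives the exact average in $10D+1$ steps. Its weights are signed and are designed from the whole graph. The order $D$ is optimal, and two rounds do not suffice in general. The fifteen-round update can also be replaced by a schedule of one-hop updates with bounded period and one scalar per agent, the result being read at the ends of periods.

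**Key Words:** Multiagent systems; Strongly connected graph; Out-in degree Laplacian; Lower bound; Finite-time average consensus

## 1 Introduction

Many algorithms for averaging and distributed optimization need a matrix whose rows and columns both sum to zero. The Laplacian of an unbalanced digraph has only one of these properties. Wang, Wang, Wang and Wang [1] obtain both by multiplying the out-degree Laplacian $L_1$ by the in-degree Laplacian $L_2$, at the cost of a second communication round. They assume that $L_1L_2$ has a simple zero eigenvalue and that its other eigenvalues have positive real parts. They also name average consensus as a topic for further work. Two questions follow. How fast is this matrix with the best possible weights? How fast can any substitute be that uses a bounded number of rounds?

For one round per iteration, Olshevsky and Tsitsiklis [2] prove that smooth time-invariant averaging with one scalar per agent needs $\Omega(n^2)$ steps on a path and cannot terminate in finite time. They ask what can be gained if each agent has a small number of update functions. Reference [3] shows that second-order consensus with fixed gains loses stability on long directed rings, but does not optimize weights separately for each size.

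Positive results usually require further resources. The surplus method [4] handles every strongly connected digraph with a second variable. Lifted chains [5] accelerate averaging by enlarging the state, and [6] terminates in finite time using stored past values. Gather-and-distribute schemes [7, 8] keep one scalar and finish in $O(D)$ steps, but follow a time-varying schedule whose length grows with $D$. A single fixed matrix gives finite-time averaging on special networks such as de Bruijn graphs [9].

This paper makes three contributions:

1. The optimal gap of the positively weighted out-in degree iteration on the directed ring is determined to be $n^{-3+o(1)}$. The resulting limit on speed also applies to the discrete-time optimization algorithm of [1].
2. On every fixed strongly connected digraph, one signed fifteen-hop matrix, designed offline, averages exactly in $O(D)$ steps. This attains the order of [7, 8] with no schedule and no additional state between iterations. On long even rings, three hops are necessary and sufficient for finite termination.
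3. In the one-hop, one-scalar model of [7, 8], a schedule whose period is an absolute constant attains the same order, with states read at the ends of periods.

Section 2 sets up the problem. Section 3 treats two rounds on the ring, and Section 4 treats general digraphs. Section 5 gives an example, and Section 6 concludes.

*Notations:* $\mathbf 1$ is the all-ones vector, $\mathbf 1_S$ is the indicator of a set $S$, and $e_i$ is a coordinate vector. We put $J=\mathbf 1\mathbf 1^\top/n$ and $m_S=\prod_{i\in S}m_i$. The imaginary unit is $\mathrm i$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2 Problem Formulation

Let $G$ be a digraph on a set $V$ of $n\ge2$ agents. An edge $(i,j)$ lets $i$ send to $j$. Let $d(i,j)$ be the directed distance and $D=\max d(i,j)$.

**Assumption 1** *The graph is fixed and strongly connected, and it is known when the weights are designed.*

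A weighting is a matrix $A$ with $a_{ij}>0$ if $(j,i)$ is an edge and $a_{ij}=0$ otherwise. Its out-degree and in-degree Laplacians are $L_1=\operatorname{diag}(A^\top\mathbf 1)-A$ and $L_2=\operatorname{diag}(A\mathbf 1)-A$. We allow $L_1$ and $L_2$ to come from different weightings. The *out-in degree iteration* is
$$x(t+1)=(I-\epsilon L_1L_2)x(t),\qquad \epsilon>0. \tag{1}$$

**Definition 1** *A real matrix $W$ is $\ell$-hop if $W_{ij}=0$ whenever $d(j,i)>\ell$. It averages in $T$ steps if $W^t=J$ for all $t\ge T$. If its row and column sums equal one, its gap is one minus the spectral radius of $W-J$.*

An $\ell$-hop update can be carried out in $\ell$ rounds by relaying values. Hop counts add under multiplication. A matrix with gap $\gamma$ satisfies $\|W^t-J\|\ge(1-\gamma)^t$ in every induced norm.

**Remark 1** The discrete-time algorithm of [1], with $M=L_1L_2$, is
$$x^+=x-\epsilon(Mx+\nabla\tilde f(x)+\omega),\qquad \omega^+=\omega+\epsilon Mx^+,$$
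where $\tilde f(x)=\sum_if_i(x_i)$ and $\mathbf 1^\top\omega(0)=0$. Take $f_i(x)=(x-u_i)^2/(2+2\epsilon)$, $x(0)=u$ and $\omega(0)=\epsilon Mu$. Induction gives $\nabla\tilde f(x)+\omega=\epsilon Mx$ at all times. Hence $x$ follows (1) with step-size $\epsilon(1+\epsilon)$, and a limit on the speed of (1) is also a worst-case limit for that algorithm.

For $|\varphi|,|\psi|<\pi$ and $y>0$, put
$$h_{\varphi,\psi}(y)=\log|1+e^{\mathrm i\varphi}y|-\log|1+e^{\mathrm i\psi}y^2|.$$

**Lemma 1** *For $0<\alpha<1$,*
$$\int_0^\infty h_{\varphi,\psi}(y)\,y^{-\alpha-1}dy=\frac{\pi}{\alpha\sin\pi\alpha}\Big(\cos\alpha\varphi-2\cos\frac{\pi\alpha}2\cos\frac{\alpha\psi}2\Big). \tag{2}$$

**Proof** Integration by parts and Euler's beta integral give $\int_0^\infty\log(1+zy)y^{-\alpha-1}dy=\pi z^\alpha/(\alpha\sin\pi\alpha)$ for $z>0$. The identity extends analytically to $|\arg z|<\pi$. Take real parts, and use the variable $y^2$ in the second term. ■

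The exponent 3 will come from the sign change of $1-2\cos(\pi\alpha/2)$ at $\alpha=2/3$.

## 3 Limits of two communication rounds over a directed ring

In this section $V=\mathbb Z_n$, $n\ge3$, and the edges are $(i-1,i)$. Let $(Rx)_i=x_{i-1}$ and $L=I-R$. Then $L_1=LK_1$ and $L_2=K_2L$, where $K_1,K_2$ are arbitrary positive diagonal matrices. Thus
$$\epsilon L_1L_2=LKL,\qquad K=\operatorname{diag}(k_0,\dots,k_{n-1}),\quad k_i>0.$$

Put $m_i=1/k_i$. For a nonempty $S\subseteq V$, let $g(S)$ count the ways to choose one *separator* strictly between each element of $S$ and the next element of $S$ around the ring. In particular, $g(\{i\})=n-1$. Define
$$E_j=\sum_{|S|=j}m_S,\qquad F_j=\sum_{|S|=j}g(S)m_S,\qquad T_i=\begin{pmatrix}1&1\\-sm_i&1\end{pmatrix}.$$

**Lemma 2** *The polynomial $\chi(s)=\det(sI+LKL)/\det K$ satisfies*
$$\chi(s)=1-\operatorname{tr}(T_{n-1}\cdots T_0)+\prod_i(1+sm_i)=\sum_{j=1}^nc_js^j, \tag{3}$$
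*where $c_j=E_j-(-1)^jF_j$. In particular, $c_1=nE_1$.*

**Proof** Cyclically permuting the factors and transposing gives
$$\chi(s)=\det\big(sK^{-1}+(R^\top-I)^2\big)=\det\begin{pmatrix}R^\top-I&-I\\ sK^{-1}&R^\top-I\end{pmatrix}.$$
After grouping coordinates by agent, the last matrix is $R^\top\otimes I_2-\operatorname{diag}(T_i)$. Its determinant is $\det(I_2-T_{n-1}\cdots T_0)$, which proves the first equality.

Write $T_i=U-sm_ie_2e_1^\top$, where $U=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Since $e_1^\top U^le_2=l$, the trace expands to $2+\sum_{j\ge1}(-s)^jF_j$. ■

**Theorem 1** *On the directed ring, for all positive weights and every step-size, the gap of (1) is at most $C(\log n)^6/n^3$.*

**Proof** We may assume that $n$ is large and that the gap satisfies $n^{-3}\le\gamma\le1$. The $n-1$ nonzero eigenvalues $\lambda$ of $LKL$ then satisfy $\operatorname{Re}\lambda\ge\gamma$ and $|\lambda|\le2$, and
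$$\chi(s)=c_1s\prod_\lambda(1+s/\lambda). \tag{4}$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the numbers $m_i$ in decreasing order. Rotate the ring so that $m_0=\mu_1$.

*Step 1: coefficient bounds.* Pairing conjugate roots shows that $\chi(s)/s$ has nonnegative coefficients as a polynomial in $s+\gamma$. The binomial formula therefore gives $0\le c_{j+1}\le(n/\gamma)c_j\le n^4c_j$.

If $j+1$ is even, then $F_{j+1}\le E_{j+1}$. If $j+1\ge3$ is odd, then $F_{j+1}\le c_{j+1}\le n^4c_j\le n^4E_j$. Consequently,
$$F_{j+1}\le E_{j+1}+n^4E_j\qquad(j\ge1). \tag{5}$$

*Step 2: sizes of the $m_i$.* Since $\sum k_i=\operatorname{tr}(LKL)\le2n$, at least $n/2$ indices satisfy $m_i\ge1/4$. Moreover,
$$\mu_1\mu_2\mu_3\le c_3\le n^8c_1\le n^{10}\mu_1,$$
so $\mu_2\le4n^{10}$.

We also claim that $\mu_4\le1/\gamma$. Otherwise $\zeta=1/\mu_4<\gamma$, so $|1-\zeta/\lambda|\le1$ for every $\lambda$. By (4), $|\chi(-\zeta)|\le nE_1\zeta$. The product in (3) vanishes at $-\zeta$, and hence
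$$1+(n-1)E_1\zeta+F_2\zeta^2\le nE_1\zeta.$$
It follows that $F_2\le E_1\mu_4$. However, every node is distinct from and nonadjacent to one of the four nodes with largest $m_i$. A nonadjacent pair has $g\ge n-3$. Thus $2F_2\ge(n-3)E_1\mu_4$, a contradiction.

*Step 3: an interlacing inequality.* Put $\theta_i=\sqrt{m_i}$ and $\mathcal I=\{2,\dots,n-2\}$. Let $S\subseteq\mathcal I$ have $2j$ elements, with $j\ge1$. Let $S'$ and $S''$ consist of its odd-ranked and even-ranked elements.

The set $\{0\}\cup S'$ admits the separators $\{1\}\cup S''$. The set $\{0\}\cup S''$ admits the separators $S'\cup\{n-1\}$. Each of these two assignments is injective in $S$. Since $2\theta_S\le m_{S'}+m_{S''}$, we obtain
$$m_0\sum_{S\subseteq\mathcal I,\ |S|=2j}\theta_S\le F_{j+1}. \tag{6}$$

Fix $\xi>0$ and expand $\prod_{i\in\mathcal I}(1+\xi\theta_i)$. Its odd part is at most $\xi\sum_{\mathcal I}\theta_i\le2n^6\xi$ times its even part. Using (5), (6) and $m_0\ge1/4$, we get
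$$\prod_{i\in\mathcal I}(1+\xi\theta_i)\le(1+2n^6\xi)\big[1+(\xi^{-2}+n^4)(4+\xi^2)\big]\prod_{i\ne0}(1+\xi^2m_i). \tag{7}$$

Let $\mathcal I'=\{i\in\mathcal I:m_i\le1/\gamma\}$. By Step 2, it omits at most six nodes of the ring, and every omitted $i\neq0$ has $m_i\le4n^{10}$. For $i\in\mathcal I'$ set $\hat\theta_i=\sqrt\gamma\,\theta_i\le1$. Taking $\xi=y\sqrt\gamma$ in (7) yields
$$H(y):=\sum_{i\in\mathcal I'}h_{0,0}(y\hat\theta_i)\le C\big(\log n+\log(1+y)\big)\qquad(y\ge1/4). \tag{8}$$

*Step 4: integration.* For $0<u\le1/4$, we have $u/2\le h_{0,0}(u)\le u$. Thus (8) at $y=1/4$ gives $\sum\hat\theta_i\le C\log n$. In turn, $H(y)\le Cy\log n$ for $y\le1/4$.

Take $\alpha=2/3+1/\log n$, which is at most $3/4$ for large $n$. The two bounds on $H$ and Lemma 1 give
$$\frac{c}{\log n}\sum_{\mathcal I'}\hat\theta_i^\alpha\le\frac{\pi(1-2\cos(\pi\alpha/2))}{\alpha\sin\pi\alpha}\sum_{\mathcal I'}\hat\theta_i^\alpha=\int_0^\infty H(y)y^{-\alpha-1}dy\le C\log n.$$
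At least $n/2-6$ of these indices satisfy $\hat\theta_i\ge\sqrt\gamma/2$. For them $\hat\theta_i^\alpha\ge c\gamma^{1/3}$, because $\gamma\ge n^{-3}$. Therefore $n\gamma^{1/3}\le C(\log n)^2$. ■

The next theorem shows that the exponent cannot be improved.

**Theorem 2** *For every $\delta>0$ there is $c_\delta>0$ such that, on every directed ring with $n\ge3$, some positive weights and step-size give (1) a gap of at least $c_\delta n^{-3-\delta}$.*

**Proof** Constants in this proof may depend on $\delta$, but not on $n$. Set $a=(3+\delta)/2$ and
$$\theta_i=(n/i)^a,\qquad m_i=\theta_i^2\qquad(1\le i\le n-2).$$
We first take $k_0=0$ and choose $m_{n-1}$ below. Let
$$q(s)=e_1^\top T_{n-1}\cdots T_1e_2,\qquad \Lambda(s)=\frac{q(s)}{(n-1)\prod_{i=1}^{n-2}(1+sm_i)}.$$
The function $\Lambda$ does not depend on $m_{n-1}$, is finite at infinity, and satisfies $\Lambda(0)=1$. Taking the coefficient of $m_0$ in (3) shows that $\det(sI+LKL)$ is a positive multiple of
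$$s\prod_{i=1}^{n-2}(1+sm_i)\,\big[1+sm_{n-1}+(n-1)\Lambda(s)\big]. \tag{9}$$

*Step 1: a product bound.* Put $(q_1,d_1)=(0,1)$ and $(q_{i+1},d_{i+1})^\top=T_i(q_i,d_i)^\top$. Then $q(s)=\sum_{i=1}^{n-1}d_i$. For $i\le n-2$, let $\eta_i=\theta_i\sqrt{-s}$, using a root with nonnegative real part. We have
$$\begin{pmatrix}\eta_iq_{i+1}\\d_{i+1}\end{pmatrix}=\begin{pmatrix}1&\eta_i\\\eta_i&1\end{pmatrix}\begin{pmatrix}\eta_iq_i\\d_i\end{pmatrix}.$$
The square matrix is normal, with norm $|1+\eta_i|\ge1$. Since $|\eta_i|$ is nonincreasing, $|d_j|\le\prod_{i=1}^{n-2}|1+\eta_i|$ for all $j\le n-1$. Hence
$$|\Lambda(s)|\le\prod_{i=1}^{n-2}\frac{|1+\theta_i\sqrt{-s}|}{|1+s\theta_i^2|}. \tag{10}$$

*Step 2: a uniform bound.* Put $\alpha=1/a<2/3$ and $\varphi=(\pi-\psi)/2$. The integral (2) is negative for $\psi=\pi/2$. Fix $\psi\in(\pi/2,2\pi/3)$ for which it remains negative, and write $h=h_{\varphi,\psi}$.

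On the rays $\arg s=\pm\psi$, inequality (10) reads
$$\log|\Lambda(s)|\le\sum_{i=1}^{n-2}h\big((\nu/i)^a\big),\qquad \nu=n|s|^{1/(2a)}.$$
The sign of $h(y)$ is that of $2\cos\varphi+(1-2\cos\psi)y-y^3$. As $i$ increases, negative summands therefore precede positive ones. Every partial sum is thus at most the larger of zero and the infinite sum.

The function $|h(u^{-a})|$ is bounded by a multiple of the decreasing integrable function $\log(1+u^{-a})$. Dominated convergence gives
$$\lim_{\nu\to\infty}\frac1\nu\sum_{i\ge1}h\big((\nu/i)^a\big)=\alpha\int_0^\infty h(y)y^{-\alpha-1}dy<0.$$
For bounded $\nu$, the infinite sum is bounded because $a>1$. Thus $\Lambda$ is uniformly bounded on both rays. Its poles are negative real numbers, so the maximum principle extends the bound to $|\arg s|\le\psi$.

On the disc $|s|\le r_0:=n^{-2a}/2$, inequality (10) gives $|\Lambda|\le\prod_{i\ge1}(1+i^{-a})/(1-i^{-2a}/2)$. Hence there is $C_0\ge1$ such that $|\Lambda|\le C_0$ on the union $\mathcal R$ of this disc and the sector.

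*Step 3: location of the eigenvalues.* Choose $m_{n-1}=4C_0^2n/r_0$. A nonzero root $s\in\mathcal R$ of (9) satisfies $|s|\le C_0n/m_{n-1}=r_0/(4C_0)$. By Schwarz's lemma,
$$|\Lambda(s)-1|\le2C_0|s|/r_0\le1/2,$$
and therefore $|sm_{n-1}+n|\le n/2$. Together with the definition of $\mathcal R$, this shows that all $n-1$ nonzero eigenvalues $\lambda=-s$ satisfy
$$|\arg\lambda|\le\pi-\psi,\qquad |\lambda|\ge r_0/(8C_0^2).$$

Also $|\lambda|\le4$, since every $k_i\le1$. Put $\beta=\cos(\pi-\psi)>0$ and replace $K$ by $\beta K/4$. Then
$$|1-\beta\lambda/4|^2\le1-\beta^2|\lambda|/4,$$
so the gap is at least $c_\delta n^{-2a}$. By continuity, a sufficiently small positive $k_0$ preserves half of this gap. ■

**Remark 2** With unit weights, the spectral assumption of [1] fails for $n\ge4$, since $(1-e^{2\pi\mathrm i/n})^2$ has nonpositive real part. Theorem 2 restores that assumption, and Theorem 1 gives the price. By comparison, the one-hop matrix $I-L/2$ has gap $1-\cos(\pi/n)\asymp n^{-2}$. Stabilization by graded diagonal gains goes back to Fisher and Fuller [10]; the point here is the optimal exponent.

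**Remark 3** If both factors use the same weights $a_i=a_{i,i-1}$, as in [1], then $k_i=\epsilon a_ia_{i+1}$. For odd $n$, every positive $K$ has this form. Theorem 2 then also holds with a common weighting.

Finite termination is impossible with two rounds even if signs and the product form are unrestricted.

**Theorem 3** *On a directed ring of even length $n\ge10$, no real two-hop matrix averages in finitely many steps.*

**Proof** Such a matrix $W$ would have unit row and column sums and spectrum $\{1,0,\dots,0\}$. Put $w_i=W_{ii}$. Closed walks of length at most four in the pattern of $W$ use only loops. Thus $\sum_iw_i^j=1$ for $j=1,\dots,4$, and $\sum_iw_i^2(1-w_i)^2=0$. We may therefore assume that $w_0=1$ and all other $w_i=0$.

Comparing row $i$ with column $i-1$ shows that $W_{i,i-2}-w_{i-1}$ is a constant $b$. It follows that
$$1=\operatorname{tr}W^{n/2}=1+\tfrac n2\,b^{n/2-1}(2b+1),$$
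so $b\in\{0,-1/2\}$.

Delete row and column $0$ from $I-W$. The result is a unit lower triangular matrix, plus the entry $-(b+1)$ in position $(1,n-1)$. The two subdiagonals are $-(1-b)$ and $-b$. Its determinant is therefore
$$1-(b+1)\sum_{j=0}^{n-2}(-b)^j=(-b)^{n-1}.$$
All cofactors of $I-W$ are equal, because its row and column sums vanish. The product of its nonzero eigenvalues is thus $n(-b)^{n-1}$. This must equal one, which excludes both values of $b$. ■

## 4 Average consensus in diameter time over a general strongly connected graph

The construction runs the two phases of gather-and-distribute [7, 8] simultaneously, on disjoint sets of agents. Both sets must provide routes across the network with bounded jumps and total length $O(D)$. This is the main difficulty, because the shortest-path in-tree and out-tree of a digraph can overlap in complicated ways.

A related theorem of Bessy, Thomassé and Viennot [11] gives an in-tree and an out-tree of linear size that share only their root. Here the trees must reach every agent and have small depth, but they may use jumps of up to four hops.

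Call a map $\pi:V\to V$ a *backward step* if $d(\pi(w),w)\le1$ for all $w$, and a *forward step* if $d(w,\pi(w))\le1$ for all $w$.

**Lemma 3** *Under Assumption 1, let $r\ne r'$ be two nodes. There are a partition $V=P\cup Q$, with $r\in P$ and $r'\in Q$, and maps $\sigma:V\setminus\{r\}\to P$ and $\tau:V\setminus\{r'\}\to Q$ such that:*

1. *$\sigma$ agrees with a composition of three backward steps on $Q$, and of four on $P\setminus\{r\}$;*
2. *$\tau$ agrees with a composition of three forward steps on $P$, and of four on $Q\setminus\{r'\}$;*
3. *at most $5D$ iterations of $\sigma$ take any node of $P$ to $r$, and at most $5D$ iterations of $\tau$ take any node of $Q$ to $r'$.*

**Proof** For $w\neq r$, let $p(w)$ precede $w$ on a shortest path from $r$. For $w\ne r'$, let $q(w)$ follow $w$ on a shortest path to $r'$. Define
$$\rho(w)=d(r,w)+d(w,r'),\quad \Phi(w)=d(r,w)+2\rho(w),\quad \Psi(w)=d(w,r')+2\rho(w).$$
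Both $\Phi$ and $\Psi$ take integer values in $[0,5D]$. By the triangle inequality, $u=\rho(w)-\rho(p(w))$ and $v=\rho(w)-\rho(q(w))$ are nonnegative. Whenever they are defined,
$$\begin{aligned}\Phi(p(w))&=\Phi(w)-2u-1,&\Psi(p(w))&=\Psi(w)-3u+1,\\ \Psi(q(w))&=\Psi(w)-2v-1,&\Phi(q(w))&=\Phi(w)-3v+1.\end{aligned} \tag{11}$$
Set $\Phi^-(w)=\Phi(p(w))$ and $\Psi^+(w)=\Psi(q(w))$, with $\Phi^-(r)=\Psi^+(r')=-1$.

For a given partition, call a node $y$

- *$j$-fed* if some $x\in P$ has $d(x,y)\le j$ and $\Phi^-(x)<\Phi(y)$;
- *$j$-drained* if some $x\in Q$ has $d(y,x)\le j$ and $\Psi^+(x)<\Psi(y)$.

Nodes of $P$ are $0$-fed. If $p(y)$ is $j$-fed, then $y$ is $(j+1)$-fed. The corresponding statements hold for $Q$, $q$ and draining. We construct a partition in which every node is 3-fed and 3-drained.

*Step 1: a matching.* Call an edge $(x,y)$ *cheap* if $\Phi^-(x)<\Phi(y)$ and $\Psi^+(y)<\Psi(x)$. Choose a maximal matching of cheap edges. Put its tails in $P$ and its heads in $Q$. Every matched node is then 1-fed and 1-drained.

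Put an unmatched node $w$ in $Q$ if $p(w)$ is matched. Otherwise put it in $P$ if $q(w)$ is matched. These nodes are 2-fed and 2-drained.

No cheap edge enters $r$, because $r$ minimizes $\Phi$, while $(r,q(r))$ is cheap. By maximality, $r$ has been put in $P$. Similarly, $r'$ has been put in $Q$.

*Step 2: the remaining nodes.* Let $\mathcal U$ be the set of nodes not yet placed. For $w\in\mathcal U$, the nodes $w,p(w),q(w)$ are unmatched. Hence neither $(w,q(w))$ nor $(p(w),w)$ is cheap. By (11), this means that
$$\begin{aligned}\kappa_q(w)&:=\Phi(p(w))-\Phi(q(w))=3v-2u-2\ge0,\\ \kappa_p(w)&:=\Psi(q(w))-\Psi(p(w))=3u-2v-2\ge0.\end{aligned}$$
Thus $u,v>0$, $u\le2v$ and $v\le2u$. It follows that
$$\kappa_p(w)<\Phi(w)-\Phi(p(w)),\qquad \kappa_q(w)<\Psi(w)-\Psi(q(w)). \tag{12}$$

Process the nodes $z\in\mathcal U$ in order of increasing $\rho$. If $z$ has already been *claimed*, place it as its first claim requests and do nothing else. Otherwise consider all pairs $(w,f)$ with $w\in\mathcal U$, $f\in\{p,q\}$ and $f(w)=z$. If there is none, place $z$ arbitrarily. If there is one, choose a pair minimizing $\kappa_f(w)$ and act as follows:

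- if $f=q$, put $z$ in $Q$ and claim $w$ for $P$;
- if $f=p$, put $z$ in $P$ and claim $w$ for $Q$.

Since $\rho(w)>\rho(z)$, all claims on a node precede its processing.

For every claimed node $w$, the set $\{w,p(w)\}$ meets $P$. Indeed, a claim for $Q$ comes from $p(w)\in P$, and without such a claim $w\in P$. In particular, $w$ is 1-fed. Likewise, $\{w,q(w)\}$ meets $Q$.

*Step 3: verification.* Let $y\in\mathcal U$ and $z=p(y)$. If $z\notin\mathcal U$, or $z$ is claimed, or $z\in P$, then $z$ is 2-fed and $y$ is 3-fed.

In the remaining case, the pair $(y,p)$ was available to $z$, and $z$ chose a pair $(w,q)$ with $\kappa_q(w)\le\kappa_p(y)$. Take $x\in\{w,p(w)\}\cap P$. Then $d(x,y)\le3$, and (12) gives
$$\Phi^-(x)\le\Phi(p(w))=\Phi(z)+\kappa_q(w)\le\Phi(z)+\kappa_p(y)<\Phi(y).$$
So $y$ is 3-fed. Reversing all edges and interchanging $(p,P,\Phi)$ with $(q,Q,\Psi)$ in this argument shows that $y$ is 3-drained.

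*Step 4: the maps.* Order $V$ linearly, listing $P$ first in order of nondecreasing $\Phi^-$. Let $\sigma_j(y)$ be the first node of $\{x:d(x,y)\le j\}$. Then $\sigma_j(y)=\sigma_{j-1}(y')$ for some $y'$ with $d(y',y)\le1$. Hence $\sigma_j$ is a composition of $j$ backward steps.

Take $\sigma=\sigma_3$ on $Q$ and $\sigma=\sigma_4$ on $P\setminus\{r\}$. Its values lie in $P$. For $w\in P\setminus\{r\}$, the node $p(w)$ is 3-fed, so $\Phi^-(\sigma(w))<\Phi^-(w)$. Since $-1\le\Phi^-\le5D-1$, iteration reaches $r$ within $5D$ steps. The map $\tau$ is constructed symmetrically. ■

**Theorem 4** *Under Assumption 1, there is a real fifteen-hop matrix $W$ that averages in $10D+1$ steps. Its entries are integer multiples of $1/n$, and $\|W^t\|_\infty\le CnD^2$ for all $t\ge0$. Conversely, an $\ell$-hop matrix needs at least $D/\ell$ steps to average.*

**Proof** Choose an edge $(r',r)$ and apply Lemma 3. Let $n_w$ count the nodes whose $\sigma$-path to $r$ contains $w$, including $w$ itself. Then $n_w=1$ on $Q$. Telescoping along these paths gives
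$$\mathbf 1^\top x=nx_r+\sum_{w\ne r}n_w(x_w-x_{\sigma(w)}). \tag{13}$$

Define $z=(I-B)x$ by $z_i=x_i$ for $i\in P$ and
$$z_j=x_j-x_{\sigma(j)}+\sum_{i\in P\setminus\{r\}:\,\tau(i)=j}n_i(x_i-x_{\sigma(i)})\qquad(j\in Q). \tag{14}$$
The integer matrix $B$ is seven-hop. Its nonzero entries have rows in $Q$ and columns in $P$. Thus $B^2=0$ and $(I-B)^{-1}=I+B$. With $\mathbf v=ne_r+\mathbf 1_Q$, equations (13) and (14) give
$$(I-B)\mathbf 1=\mathbf 1_P,\qquad \mathbf v^\top(I-B)=\mathbf 1^\top. \tag{15}$$

Define a four-hop matrix $N$ by
$$\begin{aligned}(Nz)_r&=z_r+z_{r'}/n,\\ (Nz)_i&=z_{\sigma(i)}&&(i\in P\setminus\{r\}),\\ (Nz)_j&=\sum_{l\in Q\setminus\{r'\}:\,\tau(l)=j}z_l&&(j\in Q).\end{aligned}$$
This update preserves $\mathbf v^\top z$. After $5D+1$ steps all coordinates in $Q$ vanish, and $z_r$ remains equal to $\mathbf v^\top z/n$. After another $5D$ steps, every coordinate in $P$ has that value. Therefore
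$$N^t=\mathbf 1_P\mathbf v^\top/n\qquad(t\ge10D+1). \tag{16}$$

Set
$$W=(I+B)N(I-B)=N+BN-NB-BNB.$$
By (15) and (16), $W^t=J$ for $t\ge10D+1$. The matrices $BN$ and $NB$ are eleven-hop. The product $BNB$ uses only the block of $N$ with rows in $P$ and columns in $Q$. That block has the single nonzero entry $N_{rr'}$, so $BNB$ is $(7+1+7)$-hop. All entries of $W$ lie in $\frac1n\mathbb Z$.

For the norm bound, note that $\sum_{w\ne r}n_w\le n(5D+1)$. The absolute values of the entries of $B$ therefore sum to $O(nD)$. If $\|x(0)\|_\infty\le1$, then $\sum_Q|z_j|\le2n(5D+1)$ initially. The quantity $\max_P|z_i|+\frac1n\sum_Q|z_j|$ is thus $O(D)$, and $N$ does not increase it. Applying $I+B$ gives $\|x(t)\|_\infty=O(nD^2)$.

Finally, the $t$-th power of an $\ell$-hop matrix is $\ell t$-hop, and $J$ has no zero entry. Hence $\ell t\ge D$ is necessary. ■

**Remark 4** The matrix $I-W$ has zero row and column sums and a simple zero eigenvalue, and all its other eigenvalues equal one. It thus has, on every strongly connected digraph, the spectral property that [1] assumes for $L_1L_2$. Moreover, $x\leftarrow W^{10D+1}(x-\epsilon\nabla\tilde f(x))$ reproduces centralized gradient descent on $\frac1n\sum_if_i$ after its first step.

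Relaying requires temporary storage within an iteration. We now remove it, using the device of Ben-Or and Cleve [12] of computing through a register and then restoring its contents.

**Lemma 4** *Let $\pi$ be a composition of $j$ backward steps, and suppose that $\pi(Y)\cap Y=\emptyset$. For any real numbers $b_y$, the update*
$$x_y\leftarrow x_y+b_yx_{\pi(y)}\qquad(y\in Y)$$
*is a product of one-hop matrices whose number is bounded in terms of $j$ alone. If $\pi$ is instead a composition of $j$ forward steps, the same holds for the update that adds $b_yx_y$ to $x_{\pi(y)}$ for all $y\in Y$.*

**Proof** The case $j=1$ is immediate. For $j>1$, write $\pi=\pi'\circ\pi_1$, where $\pi_1$ is one step. The updates for different $y\in Y$ commute, so we may split $Y$ into boundedly many groups. Nodes with $\pi_1(y)=y$ are covered by induction. Nodes with $\pi_1(y)=\pi(y)$ need one hop. For the other nodes, $y,\pi_1(y),\pi(y)$ are distinct.

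Join each $w\in V$ to $\pi_1(w)$, $\pi'(w)$ and $\pi(w)$, omitting loops. Every subgraph of this undirected graph has average degree at most six, so the graph is 7-colorable. Group the remaining nodes by the colors of $(y,\pi_1(y),\pi(y))$.

For one group $Y'$, the sets $Y'$, $\pi_1(Y')$ and $\pi(Y')$ are disjoint. Perform the following four updates in order, each for all $y\in Y'$ or all $w\in\pi_1(Y')$:
$$x_y\leftarrow x_y-b_yx_{\pi_1(y)},\quad x_w\leftarrow x_w+x_{\pi'(w)},\quad x_y\leftarrow x_y+b_yx_{\pi_1(y)},\quad x_w\leftarrow x_w-x_{\pi'(w)}.$$
Their net effect is the required update, and each is covered by induction. The second assertion follows by reversing the edges and transposing. ■

**Theorem 5** *There is an absolute constant $\ell_0$ such that, under Assumption 1, there are real one-hop matrices $A_1,\dots,A_{\ell_0}$ whose product $A_{\ell_0}\cdots A_1$ averages in $10D+1$ steps.*

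**Proof** Split $P\setminus\{r\}$ into two classes by the parity of the $\sigma$-depth. Split $Q\setminus\{r'\}$ similarly by the $\tau$-depth.

To apply $I-B$, first subtract $x_{\sigma(j)}$ from $x_j$ for all $j\in Q$. Then, for each class of $P\setminus\{r\}$, subtract $x_{\sigma(i)}$ from $x_i$, add $n_ix_i$ to $x_{\tau(i)}$, and add $x_{\sigma(i)}$ back to $x_i$. Lemma 4 applies to each operation. Changing the signs of the contributions to $Q$ gives $I+B$.

Replace $N$ by the following sweep $\tilde N$:

1. For each class of $Q\setminus\{r'\}$, add $z_j$ to $z_{\tau(j)}$ and then set $z_j=0$.
2. Add $z_{r'}/n$ to $z_r$ and then set $z_{r'}=0$.
3. For each class of $P\setminus\{r\}$, set $z_i=0$ and then add $z_{\sigma(i)}$ to it.

These operations are diagonal or covered by Lemma 4. The sweep preserves $\mathbf v^\top z$. It decreases the largest depth of a nonzero coordinate in $Q$ until none remains. Each later sweep extends the value $z_r$ to at least one more level of $P$. Hence (16) holds for $\tilde N$.

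The matrix $(I+B)\tilde N(I-B)$ therefore averages in $10D+1$ steps and has boundedly many one-hop factors. Pad the product with identity matrices. ■

**Remark 5** In Theorem 5, each agent stores one scalar and needs only the round number modulo $\ell_0$. The states equal the average at the ends of all sufficiently late periods, although they move within a period. For fixed, known graphs and this way of reading the output, a bounded number of update functions thus replaces the $\Omega(n^2)$ bound of [2] by $O(D)$. The constant given by the proof is large.

## 5 Example

On a directed ring of even length $n\ge4$, a simpler change of coordinates gives a three-hop update with weights of absolute value at most two. With $\Delta=x_{n-1}-x_{n-2}$, let
$$x_0^+=x_0+\tfrac1n\Delta,\qquad x_1^+=x_0+\tfrac{n-1}n\Delta,$$
$$x_i^+=x_{i-2}\quad(i\ge2\text{ even}),\qquad x_i^+=x_{i-2}+2(x_{i-1}-x_{i-3})\quad(i\ge3\text{ odd}).$$
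Set $z_i=x_i$ for even $i$, and $z_i=x_i-(n-i)x_{i-1}+(n-i-1)x_{i+1}$ for odd $i$. Substitution gives
$$z_0^+=z_0+z_{n-1}/n,\qquad z_1^+=0,\qquad z_i^+=z_{i-2}\quad(i\ge2).$$
Also $\mathbf 1^\top x=nz_0+\sum_{i\text{ odd}}z_i$. The odd coordinates of $z$ vanish after $n/2$ steps, and all agents hold the average after $n-1$ steps. For instance,
$$(4,0,0,0)\to(4,4,4,-8)\to(1,-5,4,4)\to(1,1,1,1).$$

By Theorem 3, three is therefore the least number of hops for finite-time averaging on even rings with $n\ge10$. On the same rings, the best out-in degree iteration needs asymptotically $n^{3+o(1)}$ steps per digit of accuracy.

## 6 Conclusion

With positive weights, the optimal gap of the out-in degree iteration on the directed ring is $n^{-3+o(1)}$. With signed weights designed from the graph, fifteen rounds per iteration give exact averaging in the optimal order of $D$ iterations on every strongly connected digraph. A one-hop schedule of bounded period does the same. The least number of rounds that suffices for all digraphs lies between three and fifteen and is not determined here. We also leave open whether Theorem 1 extends to signed weights.
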